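# Weighted Probit Losses Have Linear VC Dimension

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Weighted Loss Functions
3. From Ranges to Zeros
4. Bounding the Number of Zeros
5. Bounding the VC Dimension
6. Concluding Remarks

## 1 Introduction

Sensitivity sampling reduces a regression dataset by drawing observations with unequal probabilities and reweighting them. The guaranteed sample size depends on the VC dimension of the *weighted* loss functions $\beta\mapsto w_i\,g(z_i^T\beta)$, where $\beta\in\mathbb R^d$. For equal weights this dimension is at most $d+1$. For arbitrary weights its order of growth has remained open.

[Peters, 2021] tries several approaches for the probit loss and leaves the conclusion of its Lemma 14 blank. [Munteanu et al., 2022, footnote 5], discussing the logistic and the $p$-generalized probit losses, report that $O(d)$ is widely believed to suffice, but that there is no proof except for equal weights.

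We prove this conjecture. **For the probit, logistic, $p$-generalized probit and complementary log-log losses, the VC dimension under arbitrary positive weights is $\Theta(d)$** (Theorem 4). The best earlier bound we know for arbitrary weights is $O(d^2)$.

Convexity and smoothness cannot explain the result, since a loss with both properties can have infinite weighted VC dimension for $d=1$ (Theorem 1). We instead reduce the question to counting the zeros of sums of $d+1$ translates of one function. The reduction allows us to treat different parts of that function's domain separately. We then prove a singly exponential zero bound for a general class of analytic functions (Theorem 2).

## 2 Weighted Loss Functions

We begin with the functions that describe the contribution of one observation to a negative log-likelihood.

**Definition 1** (Loss). *A loss is a continuous increasing bijection $g:\mathbb R\to(0,\infty)$.*

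For an observation $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$, put $z_i=-(2y_i-1)x_i$. In the probit model, the observation contributes $g(z_i^T\beta)$ with $g(x)=-\ln\Phi(-x)$. This is the case $p=2$ of the *$p$-generalized probit loss* of [Munteanu et al., 2022]:

$$g_p(x)=-\ln\Phi_p(-x),\qquad \Phi_p(x)=\frac{p^{1-1/p}}{2\Gamma(1/p)}\int_{-\infty}^x e^{-|u|^p/p}\,du,\qquad p\ge1 .$$

The *logistic loss* is $\ln(1+e^x)$. The *complementary log-log* model has one loss for each label, namely $e^x$ and $-\ln(1-\exp(-e^{-x}))$.

The next definition uses the range spaces of [Feldman and Langberg, 2011].

**Definition 2** (Weighted VC dimension). *Pairs $(z_1,w_1),\dots,(z_M,w_M)\in\mathbb R^d\times\mathbb R_{>0}$ are shattered if every subset of $[M]$ has the form*

$$\{i\in[M] : w_i\,g(z_i^T\beta)\ge r\}$$

*for some $\beta\in\mathbb R^d$ and $r\ge0$. We write $\Delta_g(d)$ for the supremum of the sizes of shattered sets.*

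With equal weights, these ranges are affine halfspaces, as used in [Huggins et al., 2016]. Hence $\Delta_g(d)\ge d+1$.

If the weights take only $t$ different values, at most $t(d+1)$ pairs can be shattered [Munteanu et al., 2018], [Peters, 2021, Lemma 8]. Those works therefore round their sampling probabilities to keep $t$ logarithmic. [Munteanu et al., 2022] obtain $O(d\log(\mu/\epsilon))$ by also replacing some of the losses with a surrogate. Here $\mu$ measures the complexity of the data and $\epsilon$ is the accuracy.

For unrestricted weights, the theorem of [Karpinski and Macintyre, 1997] on Pfaffian families gives $O(d^2)$ for the probit and logistic losses. The square comes from the factor $2^{O(d^2)}$ in the zero bounds of [Khovanskii, 1991].

### 2.1 A Lower Bound in the General Case

Any upper bound must use fine properties of the loss. The following example is in the spirit of the networks of infinite VC dimension in [Sontag, 1992].

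**Theorem 1.** *There is an infinitely differentiable, strictly convex loss $g$ with $\Delta_g(1)=\infty$.*

*Proof.* Let $g_0$ be a smooth loss with $g_0',g_0''>0$ that equals $x^2$ on $[1,2]$. Choose disjoint closed intervals $J_1,J_2,\ldots\subset(1,2)$ of positive length.

For each $M$, choose positive numbers $z_1,\dots,z_M$ and $\beta_A$, $A\subseteq[M]$, such that the products $z_i\beta_A$ are distinct interior points of $J_M$. Let $u_M$ be smooth and supported in $J_M$, with $u_M(z_i\beta_A)=1$ for $i\in A$ and $u_M(z_i\beta_A)=-1$ otherwise.

If $\epsilon_M>0$ decreases fast enough, then $g=g_0+\sum_M\epsilon_Mu_M$ is a smooth, strictly convex loss. With $w_i=z_i^{-2}$ we have

$$w_i\,g(z_i\beta_A)=\beta_A^2+\epsilon_Mw_i\,u_M(z_i\beta_A).$$

So the parameter $\beta_A$ and the threshold $\beta_A^2$ select exactly $A$. □

## 3 From Ranges to Zeros

Define the *threshold function* of $g$ by $H(\tau)=g^{-1}(e^\tau)$. With $r=e^\tau$ and $s_i=-\ln w_i$, we have

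$$w_i\,g(z_i^T\beta)\ge r\iff z_i^T\beta\ge H(\tau+s_i).\tag{1}$$

The threshold $r=0$ can be ignored, because a small positive threshold selects the same finite set. Thus the weights act by translating $H$.

**Definition 3** (Zero count). *Let $\varphi$ be continuous on an open interval $J$. Consider a real sum with at most $m$ terms,*

$$F(\tau)=\sum_i c_i\,\varphi(\tau+s_i),$$

*on the interval of all $\tau$ such that every $\tau+s_i$ lies in $J$. We write $N_\varphi(J,m)$ for the supremum of the number of zeros over all such $F$ that do not vanish identically.*

Let $D$ denote differentiation. If $\theta\in\mathbb R$ and $Q\neq0$ is a real polynomial with only real roots, Rolle's theorem, applied once for each factor of $Q$, gives

$$N_\varphi(J,m)\le N_\psi(J,m)+\deg Q,\qquad\text{where }\psi=e^{-\theta\tau}Q(D)\varphi .\tag{2}$$

The next lemma counts sign patterns, as in [Goldberg and Jerrum, 1995]. The additional idea is to group the observations anew for each threshold and to analyze only the largest group.

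**Lemma 1.** *Put $m=d+1$. Suppose that $q-1$ points cut $\mathbb R$ into open intervals $J_1,\dots,J_q$ with $N_H(J_l,m)\le N$ for all $l$. Then*

$$\Delta_g(d)=O\big(q\,(d+\log q+\log(N+1))\big).$$

*Proof.* Suppose that $M$ pairs are shattered. Put $k=\lceil M/q\rceil$ and $\Lambda=\sum_{j\le m}\binom kj$. We may assume $k\ge m$.

The values of $\tau$ at which some $\tau+s_i$ is a cut point divide $\mathbb R$ into at most $2Mq$ cells, each a point or an open interval. For an open cell, choose a set $S$ of $k$ indices whose arguments $\tau+s_i$ lie in one common $J_l$. For a point cell, choose any $k$ indices. We count the subsets of $S$ that (1) selects while $\tau$ stays in the cell.

For fixed $\tau$, put $b_i=H(\tau+s_i)$. The sets $\{i: z_i^T\beta\ge b_i\}$ form a class of VC dimension at most $d$ [Wenocur and Dudley, 1981]. By Sauer's lemma, at most $\Lambda$ subsets of $S$ are selected.

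By Motzkin's transposition theorem, a set $A\subseteq S$ is *not* selected exactly when there is a vector $c\in\mathbb R^S$ with the following properties:

1. $\sum_i c_iz_i=0$, with $c\ge0$ on $A$ and $c\le0$ outside $A$.
2. Either $c^Tb>0$, or $c^Tb=0$ and $c$ has a negative entry.

Every linear dependence is a sum of dependences of minimal support whose signs agree with its own [Rockafellar, 1969]. So $c$ can be chosen to have minimal support. Such a vector has at most $m$ nonzero entries and is determined up to scaling by its support.

It follows that the collection of selected subsets depends on $\tau$ only through the signs of at most $\Lambda$ sums $\sum_i c_iH(\tau+s_i)$. On an open cell, each of these vanishes identically or has at most $N$ zeros. Hence at most $(2\Lambda N+1)\Lambda$ subsets of $S$ are selected in any cell.

Each subset of $S$ has $2^{M-k}$ extensions to $[M]$. Therefore

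$$2^M\le2Mq\cdot2^{M-k}(2\Lambda N+1)\Lambda .$$

Using $M\le kq$ and $\Lambda\le(ek/m)^m$, we get $2^k\le4kq^2(N+1)(ek/m)^{2m}$. This forces $k=O(m+\log q+\log(N+1))$, which proves the claim. □

For some losses, this already settles the question.

**Lemma 2.** *The logistic loss, the loss $g_1$ and the loss $e^x$ satisfy $\Delta_g(d)=O(d)$.*

*Proof.* In the variable $r=e^\tau$, the sums have the form $F=\sum_i c_i\,g^{-1}(a_ir)$ with $a_i>0$. For the logistic loss, $(g^{-1})'(t)=1/(1-e^{-t})$. Thus

$$\frac{dF}{dr}\cdot\prod_i(1-e^{-a_ir})$$

is a combination of at most $2^m$ real exponentials. It vanishes identically or, by Descartes' rule for exponential sums, has fewer than $2^m$ zeros. Hence $N_H(\mathbb R,m)\le2^m$.

For $g_1$, cut at $t=\ln2$. The derivative of the inverse is $e^{-t}/(1-e^{-t})$ below this point and $1$ above it, so the same argument applies on both sides. For $e^x$ we have $H(\tau)=\tau$, so $N_H(\mathbb R,m)\le1$. Lemma 1 completes the proof. □

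## 4 Bounding the Number of Zeros

The derivative of the inverse probit loss is not a rational function of exponentials, so there are no denominators to clear. We use its asymptotic behavior instead.

From now on $m\ge2$, and $B(x,\rho)$ denotes a closed complex disc. Constants may depend on the function under consideration, but never on $m$, the shifts $s_i$ or the coefficients $c_i$. We merge equal shifts, so the $s_i$ are distinct and $c\ne0$.

**Definition 4** (Power-like function). *A real analytic function $\psi$ on $(0,\infty)$ is power-like at $0$ if, near $0$, it extends holomorphically to a sector around the positive axis and satisfies there*

$$\psi(\tau)=c_0\tau^{-\alpha}\big(1+O(|\tau|^\gamma)\big)$$

*with $c_0\ne0$ and $\alpha,\gamma>0$. It is power-like at $\infty$ if the same holds near $\infty$, with error $O(|\tau|^{-\gamma})$.*

**Definition 5** (Regular function). *A real analytic function $\varphi$ on $(0,\infty)$ is regular if it meets two conditions. First, $\varphi$ extends analytically across $0$, or one of its derivatives is power-like at $0$. Second, some $\psi=e^{-\theta\tau}Q(D)\varphi$ as in (2) has a tail of one of the following types.*

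- ***(P)*** *$\psi$ is power-like at $\infty$.*
- ***(L)*** *There are a constant $C\ge2$ and real polynomials $P_k$ of degree at most $k$, with leading coefficients of modulus at least $C^{-(k+1)^2}$, such that for every $K\ge1$ the remainder*
 $$R_K(\tau)=\psi(\tau)-\sum_{0\le k<K}P_k(\tau)e^{-k\tau}$$
 *is holomorphic and satisfies $|R_K(\tau)|\le e^{-K\operatorname{Re}\tau/2}$ whenever $\operatorname{Re}\tau\ge C\ln(2K)$ and $|\operatorname{Im}\tau|\le1$.*
- ***(E)*** *For large $\tau$, we have $\psi(\tau)=\Psi(\exp(-e^\tau))$, where $\Psi$ is holomorphic near $0$, $\Psi(0)=0$ and $\Psi'(0)=1$.*

### 4.1 Hankel Determinants and Moments

The first tool is a classical criterion from the theory of total positivity [Karlin, 1968].

**Lemma 3.** *Let $\psi$ be smooth on $J$. If the Hankel determinants $W_k=\det(\psi^{(i+j)})_{0\le i,j<k}$ have no zeros in $J$ for $k=1,\dots,m$, then $N_\psi(J,m)\le m-1$.*

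*Proof.* Suppose that the Wronskians of $f_1,\dots,f_j$ do not vanish on an interval for $j=1,\dots,k$. Then every nontrivial combination of $f_1,\dots,f_k$ has fewer than $k$ zeros there [Pólya, 1922].

For fixed $\tau$, apply this to the functions $s\mapsto\psi^{(j)}(\tau+s)$, $j<k$. It follows that $\det(\psi^{(j)}(\tau+s_i))_{i\le k,\,j<k}\ne0$. These determinants are the Wronskians of the translates $\psi(\cdot+s_i)$, so a second application proves the lemma. □

Nearby shifts can cause arbitrarily strong cancellation. We therefore measure the size of $c$ by its moments, an idea familiar from the power sum method of [Turán, 1984].

**Lemma 4.** *Let $y_i\in[0,\ell]$ be at most $m$ distinct points, and let $c\neq0$. Then $A=\max_{k<m}|\sum_i c_iy_i^k|$ is positive. For every smooth complex-valued function $f$ on an interval containing these points,*

$$\Big|\sum_i c_if(y_i)\Big|\le m(1+\ell)^mA\,\max_{k<m}\frac{\sup|f^{(k)}|}{k!}.$$

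*Proof.* Positivity follows from the Vandermonde determinant. Replace $f$ by its Newton interpolation polynomial. Its $k$-th term is a divided difference of modulus at most $\sup|f^{(k)}|/k!$, multiplied by $\prod_{i\le k}(y-y_i)$. The coefficients of this product have total modulus at most $(1+\ell)^k$. □

**Lemma 5.** *Let $\psi$ be power-like at $0$ or at $\infty$. There is a constant $C_1$ such that the following holds for $0<x\le2^{-C_1m}$ or for $x\ge2^{C_1m}$, respectively. The function $\chi(\tau)=c_0^{-1}x^\alpha\psi(x\tau)$ is holomorphic and uniformly bounded on a fixed disc around $1$, and all eigenvalues of*

$$\left(\frac{\chi^{(i+j)}(1)}{i!\,j!}\right)_{0\le i,j<m}$$

*are at least $2^{-O(m)}$. In particular, $W_1(x),\dots,W_m(x)$ are nonzero.*

*Proof.* The matrix consists of Taylor coefficients of $\chi(1+u+v)$. For $\chi(\tau)=\tau^{-\alpha}$, the identity $1+u+v=(1+u)(1+v)-uv$ gives

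$$(1+u+v)^{-\alpha}=\sum_{k\ge0}\binom{\alpha+k-1}{k}\frac{u^k}{(1+u)^{\alpha+k}}\frac{v^k}{(1+v)^{\alpha+k}} .$$

So the matrix factors as $L\Sigma L^T$, where $\Sigma$ is diagonal with entries at least $\min(1,\alpha)^m$. The triangular matrix $L$ represents the map $f\mapsto(1+u)^{-\alpha}f(u/(1+u))$ on power series modulo $u^m$. Its inverse represents $f\mapsto(1-u)^{-\alpha}f(u/(1-u))$ and has entries at most $2^{O(m)}$. The least eigenvalue is therefore at least $2^{-O(m)}$.

In general, $\chi$ differs from $\tau^{-\alpha}$ by $O(2^{-\gamma C_1m})$ on a fixed disc. By Cauchy's estimates, the matrix changes by at most $2^{O(m)-\gamma C_1m}$ in norm. For large $C_1$, this is less than half of the least eigenvalue. □

### 4.2 Bounding the Tails

Far out in a tail, a sum of translates has few zeros. We also need to know that it is not too small at some point within a controlled distance.

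**Lemma 6.** *Suppose that $\psi$ has a tail of type (P), (L) or (E). For every $m$ there is a $T\ge1$ with the following properties.*

*(a) $N_\psi((T,\infty),m)=O(m^2)$.*

*(b) Let $F(\tau)=\sum_i c_i\psi(\tau+s_i)$ have at most $m$ terms, with $s_i\in[0,T]$ and $\max_{k<m}|\sum_i c_is_i^k|=1$. Then some derivative of $F$ of order $O(m^2)$, possibly $F$ itself, has modulus at least $\exp(-m^{O(1)})$ at some point $x_1\ge1$.*

*Both $T$ and $x_1$ are $2^{O(m)}$ for type (P), and $O(m)$ for types (L) and (E).*

*Proof.* We treat the three types in turn.

**Type (P).** Take $T=2^{C_1m}$. Part (a) follows from Lemmas 3 and 5.

For (b), put $\eta=2^{-C_2m}$ and $x_1=T/\eta$, with $C_2$ to be chosen. Let $\chi$ be the function of Lemma 5 at $x_1$, and define

$$y_i=s_i/x_1\in[0,\eta],\qquad \nu_k=\sum_i c_iy_i^k,\qquad A=\max_{k<m}|\nu_k|\ge x_1^{-m}.$$

The function $G(\tau)=\sum_i c_i\chi(\tau+y_i)$ equals $c_0^{-1}x_1^\alpha F(x_1\tau)$. For $l<m$, Taylor expansion gives

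$$\frac{G^{(l)}(1)}{l!}=\sum_{k<m}\frac{\chi^{(l+k)}(1)}{l!\,k!}\,\nu_k+\sum_i c_if_l(y_i),$$

where $f_l$ is bounded by $2^{O(m)}$ on a fixed disc around $0$ and vanishes to order $m$ at $0$.

By Cauchy's estimates and the Schwarz lemma, $|f_l^{(k)}|/k!\le2^{O(m)}\eta$ on $[0,\eta]$ for $k<m$. Lemma 4 thus bounds the last sum by $2^{O(m)}\eta A$. By Lemma 5, the first sum has modulus at least $2^{-O(m)}A$ for some $l$. These constants do not depend on $C_2$, so the first sum dominates when $C_2$ is large. Hence $|F^{(l)}(x_1)|\ge2^{-O(m^2)}$.

**Type (L).** Put $K=6m$ and $x_0=\max\{12K,\,1+C\ln(2K^2)\}$. We first show that

$$|R_K^{(j)}(x)|\le4(2K)^je^{-2mx}\qquad\text{for }j\le K^2,\ x\ge x_0.\tag{3}$$

Write $R_K=\sum_{K\le k<K^2}P_ke^{-k\tau}+R_{K^2}$. Since $P_k=e^{k\tau}(R_k-R_{k+1})$, we have $|P_k|\le2e^{k(x+1)/2}$ on $B(x,1)$. By Bernstein's inequality, differentiation increases the maximum of a polynomial of degree at most $k$ on this disc by at most a factor $k$. Using $(k/K)^j\le e^{kK}$, we obtain

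$$\big|D^j(P_ke^{-k\tau})(x)\big|\le2(2k)^je^{-k(x-1)/2}\le2(2K)^je^{-kx/3}.$$

These terms sum to at most $3(2K)^je^{-Kx/3}$. Cauchy's estimate bounds the remaining term by $j!\,e^{-K^2(x-1)/2}\le e^{-Kx/3}$. This proves (3).

Now let the shifts $s_i\ge0$ be arbitrary. Put $y_i=e^{-s_i}$ and $\nu_k=\sum_i c_iy_i^k$, and choose $l<m$ with $|\nu_l|$ maximal. Consider the operator

$$Q_l(D)=(D+l)^{\deg P_l}\prod_{k<K,\ k\ne l}(D+k)^{k+1},$$

of order $n\le K(K+1)/2$. It annihilates $P_ke^{-k\tau}$ for $k<K$, $k\ne l$, and maps $P_le^{-l\tau}$ to $be^{-l\tau}$. Since $l!\,(K-1-l)!/K^{K-1}\ge(2e)^{-K}$, we have

$$|b|\ge C^{-m^2}\prod_{k<K,\ k\ne l}|k-l|^{k+1}\ge C^{-m^2}K^{n-m}(2e)^{-K^2}\ge K^n2^{-O(m^2)}.$$

Fix $\tau\ge x_0$ and put $f(y)=(Q_l(D)R_K)(\tau-\ln y)$ for $0<y\le1$. Then

$$f^{(j)}(y)=(-y)^{-j}\big(D(D+1)\cdots(D+j-1)\,Q_l(D)R_K\big)(\tau-\ln y).$$

For $j<m$ we have $n+j\le K^2$, so (3) gives

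$$|f^{(j)}(y)|\le4(3K)^{n+j}e^{-2m\tau}y^{2m-j}\le K^n2^{O(m^2)}e^{-2m\tau}.$$

Lemma 4 now yields

$$\big|Q_l(D)F(\tau)-b\nu_le^{-l\tau}\big|\le2^{O(m^2)}e^{-m\tau}\cdot|b\nu_l|e^{-l\tau}.\tag{4}$$

Choose $T=O(m)$, $T\geq x_0$, so that the factor $2^{O(m^2)}e^{-m\tau}$ is at most $1/2$ for $\tau\ge T$. Then $Q_l(D)F$ has no zeros on $[T,\infty)$, and $F$ has at most $n$ there by Rolle's theorem. Every sum can be translated to have smallest shift $0$, so (a) follows.

For (b), apply Lemma 4 on $[e^{-T},1]$ to the functions $(-\ln y)^k$, $k<m$, bounding their derivatives on the discs $B(y,y/2)$. This gives $1\le2^{O(m^2)}|\nu_l|$. By (4), $|Q_l(D)F(T)|\ge K^n2^{-O(m^2)}$. The coefficients of $Q_l$ are nonnegative and sum to at most $K^n$, so (b) holds with $x_1=T$.

**Type (E).** Write $t=e^x$. The identity $W_{k+1}W_{k-1}=W_kW_k''-(W_k')^2$ shows by induction that the Hankel determinants of $\exp(-e^x)$ are

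$$(-t)^{k(k-1)/2}e^{-kt}\prod_{j<k}j!.$$

On $B(x,1/t)$, the function $\exp(-e^\tau)$ is $O(e^{-t})$ and differs from $\psi$ by $O(e^{-2t})$. By Cauchy's estimates, their Hankel determinants of order $k\le m$ differ by at most $(mt)^{O(m^2)}e^{-(k+1)t}$. Lemma 3 therefore gives (a), with $T=\ln(C_3m^3)$ for a large constant $C_3$.

For (b), write $\Psi(u)=\sum_k b_ku^k$, where $b_1=1$ and $|b_k|\le R^{k-1}$ for some $R\ge1$. Define the Dirichlet inverse of this sequence by

$$\tilde b_1=1,\qquad \tilde b_k=-\sum_{j\mid k,\ j>1}b_j\tilde b_{k/j}.$$

Induction gives $|\tilde b_k|\le k^2R^{k-1}$, and hence $u=\sum_k\tilde b_k\Psi(u^k)$ for small $u$. So, with $a_i=e^{s_i}$ and a large constant $r_0$,

$$E(r):=\sum_i c_ie^{-a_ir}=\sum_{k\ge1}\tilde b_kF(\ln(kr))\qquad\text{for }r\ge r_0.\tag{5}$$

The numbers $E(r_0+j)$, $j<m$, are the moments of the coefficients $c_ie^{-a_ir_0}$ at the points $y_i=e^{-a_i}$. Apply Lemma 4 to the functions $y^{-r_0}(\ln\ln(1/y))^k$ on $[\exp(-e^T),1/e]$. It shows that $|E(r_0+j)|\ge\exp(-m^{O(1)})$ for some $j<m$.

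On the other hand, $|\psi|=O(\exp(-e^x/6))$ on $B(x,1)$ for large $x$. Applying Lemma 4 at the points $s_i$, we see that the $k$-th term of (5) has modulus at most $\exp(m^{O(1)}-k)$. One of the first $m^{O(1)}$ terms must therefore have modulus at least $\exp(-m^{O(1)})$. This proves (b), with $x_1=O(\log m)$. □

### 4.3 Bounding the Zeros between the Ends

It remains to carry the lower bound from the tail to the rest of the half-line. We use the standard passage from growth to zeros through Jensen's formula (see for example [Ilyashenko and Yakovenko, 1996]). Its cost is exponential in the number of discs that we cross, which is why the sizes of $T$ and $x_1$ in Lemma 6 matter.

**Theorem 2.** *Let $\varphi$ be regular. For every $m$, at most two points cut $(0,\infty)$ into open intervals $J$ with $N_\varphi(J,m)\le2^{O(m)}$.*

*Proof.* If a derivative of $\varphi$ is power-like at $0$, put $\epsilon=2^{-C_1m}$ and $\delta=0$. Lemmas 3 and 5, together with (2), give $N_\varphi((0,\epsilon),m)=O(m)$. Otherwise $\varphi$ is analytic at $0$, and we put $\epsilon=0$ and $\delta=1$.

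Take $\psi$ from Definition 5 and $T$ from Lemma 6. By (2) and Lemma 6(a), only $N_\psi((\epsilon,T),m)$ remains to be bounded. Let $F$ be a sum of translates of $\psi$ on this interval. After translating and scaling, we may assume that $\min_i s_i=0$, that $s_i\le T$, and that $\max_{k<m}|\sum_i c_is_i^k|=1$. The zeros to be counted then lie in $[\epsilon,T]$.

Define

$$\rho(x)=\begin{cases}\kappa\,(x+\delta)&\text{for type (P),}\\ \kappa\min(x+\delta,1)&\text{for types (L) and (E).}\end{cases}$$

All three tails are bounded, and $\psi$ grows at most like a power of $1/|\tau|$ in a sector at $0$. So, for a small constant $\kappa\le1$, the function $\psi$ is holomorphic and bounded by $2^{O(m)}$ on $B(x,\rho(x))$ for every $x\ge\epsilon$.

The radius $\rho$ is nondecreasing and $\rho(\epsilon)\ge2^{-O(m)}$. Cauchy's estimates and Lemma 4 therefore give

$$|F|\le U=2^{O(m^2)}\quad\text{on }B(x,\rho(x)/2),\text{ for every }x\ge\epsilon.$$

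Put

$$\lambda(x)=\ln U-\ln\max_{B(x,\rho(x)/16)}|F| .$$

Lemma 6(b) and Cauchy's estimates show that $\lambda(x_1)\le m^{O(1)}$.

If $|x-x'|\le\rho(x')/16$, then $B(x,\rho(x)/16)\subseteq B(x',\rho(x')/4)$. Hadamard's three circles theorem, with center $x'$ and radii $\rho(x')/16$, $\rho(x')/4$ and $\rho(x')/2$, then gives

$$\lambda(x')\le3\lambda(x).$$

By the bounds on $\epsilon$, $T$ and $x_1$, every point of $[\epsilon,T]$ is reached from $x_1$ in $O(m)$ such steps. Hence $\lambda\le2^{O(m)}$ on this interval.

Finally, apply Jensen's formula around a point where $|F|$ attains its maximum on $B(x,\rho(x)/16)$, with radii $\rho(x)/8$ and $3\rho(x)/8$. It shows that $F$ has at most $\lambda(x)/\ln3$ zeros in $B(x,\rho(x)/16)$. Since $O(m)$ of these discs cover $[\epsilon,T]$, the theorem follows. □

## 5 Bounding the VC Dimension

The two preceding sections combine into a general criterion.

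**Theorem 3.** *Let $g$ be a loss with threshold function $H$. If there is a $\tau_*$ such that both functions $\varphi_\pm(\tau)=H(\tau_*\pm\tau)$ are regular, then $\Delta_g(d)=O(d)$.*

*Proof.* Reflection and translation do not affect zero counts. By Theorem 2, Lemma 1 applies with $q\le6$ and $N=2^{O(d)}$. □

### 5.1 Regularity of the Threshold Functions

**Lemma 7.** *For every $p>1$, the loss $g_p$ satisfies the condition of Theorem 3 with $\tau_*=\ln\ln2$.*

*Proof.* Away from $0$, the loss is analytic with positive derivative. Since $g_p(0)=\ln2$, both $\varphi_\pm$ are analytic on $(0,\infty)$. We examine their ends.

*The tail of $\varphi_+$.* Put $a=1/p$ and $\zeta=x^p/p$ for $x>0$. A substitution gives

$$\Phi_p(-x)=\frac{\zeta^{a-1}e^{-\zeta}}{2\Gamma(a)}\,V(1/\zeta),\qquad V(\xi)=\int_0^\infty e^{-y}(1+y\xi)^{a-1}\,dy .$$

Let $V_K(\xi)=\sum_{k<K}\binom{a-1}{k}k!\,\xi^k$. The binomial coefficients have modulus at most $1$. For $\operatorname{Re}\xi>0$, Taylor's theorem thus gives

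$$|V(\xi)-V_K(\xi)|\le K!\,|\xi|^K.\tag{6}$$

Set $t=e^\tau\ln2$, $u=1/t$, $v=\tau/t$ and $\zeta=t\omega$. The equation $g_p(x)=t$ becomes

$$\omega=1-(1-a)v-u\big[(1-a)\ln\omega+c_1-\ln V(u/\omega)\big],\tag{7}$$

where $c_1=(1-a)\tau_*+\ln(2\Gamma(a))$.

Suppose that $|u|,|v|\le\eta$ for a small constant $\eta$, and that $|\arg u|\le1$. Then the right side of (7) maps $B(1,1/4)$ into $B(1,1/16)$. By Cauchy's estimate, it is a contraction with constant $1/3$ on the smaller disc. Its fixed point $\omega$ depends holomorphically on the parameters. For large real $\tau$ it is real, and therefore

$$\varphi_+(\tau)=(p\ln2)^ae^{a\tau}\omega^a .$$

We show that $\psi=\omega^a$ has type (L).

Replace $V$ by $V_K$ in (7). The contraction argument now applies on the full polydisc $|u|,|v|\le\eta/K$ and gives a holomorphic fixed point $\omega_K(u,v)$. By (6), we have $|\omega-\omega_K|\le(O(K|u|))^K$ wherever both are defined.

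The homogeneous Taylor terms of $\omega_K^a$ of degree $k<K$ do not depend on $K$. After substituting $u$ and $v$, they take the form $P_k(\tau)e^{-k\tau}$, with $P_k$ real and of degree at most $k$. Since $|\omega_K^a|\le2$, Cauchy's estimates on the polydisc give

$$|R_K(\tau)|\le\big(O(K|\tau|e^{-\operatorname{Re}\tau})\big)^K\le e^{-K\operatorname{Re}\tau/2}$$

for $|\operatorname{Im}\tau|\le1$ and $\operatorname{Re}\tau\ge C\ln(2K)$, if $C$ is large.

Finally, $\omega_K(0,v)=1-(1-a)v$. So the coefficient of $\tau^k$ in $P_k$ is

$$\binom ak\left(\frac{a-1}{\ln2}\right)^k .$$

Because $0<a<1$, it has modulus at least $2^{-O(k)}$. This establishes type (L).

*The tail of $\varphi_-$.* Equation (7) also shows that $g_p^{-1}(t)=(pt)^a(1+O(|t|^{-1/2}))$ for large $|t|$ with $|\arg t|\le1$. The symmetry of $\Phi_p$ gives

$$g_p^{-1}(t)=-g_p^{-1}\big(-\ln(1-e^{-t})\big).$$

For $t=e^{\tau_*-\tau}$, the inner argument equals $\tau-\tau_*+O(|e^{-\tau}|)$. Hence $\varphi_-(\tau)=-(p\tau)^a(1+O(|\tau|^{-1/2}))$ in a sector. Differentiating in a smaller sector shows that $\varphi_-'$ has type (P), with $\alpha=1-a$.

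*The ends at $0$.* For $x>0$, the quantity $y=\frac12-\Phi_p(-x)$ has the form $xA(x^p)$, where $A$ is entire and $A(0)>0>A'(0)$. Raise this equation to the power $p$ and invert the resulting power series in $x^p$. This gives $x=y\tilde A(y^p)$, with $\tilde A$ holomorphic near $0$ and $\tilde A'(0)\ne0$. By symmetry,

$$\varphi_\pm=\pm y_\pm\tilde A(y_\pm^p),\qquad y_\pm(\tau)=\pm\big(\tfrac12-2^{-e^{\pm\tau}}\big).$$

Both $y_\pm$ are entire, vanish at $0$ and have positive derivative there.

If $p$ is an integer, then $\varphi_\pm$ extend analytically across $0$. Otherwise each is the sum of a function analytic at $0$ and a term $c\,\tau^{1+p}(1+O(|\tau|))$ with $c\ne0$, in a sector. Its derivative of order $\lceil p\rceil+1$ is then power-like at $0$, with $\alpha=\gamma=\lceil p\rceil-p$. □

**Lemma 8.** *The loss $g(x)=-\ln(1-\exp(-e^{-x}))$ satisfies the condition of Theorem 3 with $\tau_*=0$.*

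*Proof.* The inverse $g^{-1}(t)=-\ln(-\ln(1-e^{-t}))$ is analytic on $(0,\infty)$, so both $\varphi_\pm$ extend across $0$.

For large $t$, the inverse is $t$ plus a convergent power series in $e^{-t}$ that starts with $-e^{-t}/2$. With $t=e^\tau$, we have $d^2/dt^2=e^{-2\tau}D(D-1)$. Hence $-2e^{-2\tau}D(D-1)\varphi_+$ has type (E).

At the other end, $\varphi_-(\tau)=-\ln(\tau+O(|e^{-\tau}|))$ in a sector. So $\varphi_-'$ has type (P), with $\alpha=1$. □

We can now state the main result.

**Theorem 4.** *Let $g$ be the probit loss, the logistic loss, a $p$-generalized probit loss with fixed $p\ge1$, or one of the two complementary log-log losses. There is a constant $C_g$ such that for all $d\ge1$,*

$$d+1\le\Delta_g(d)\le C_g\,d .$$

*Proof.* Equal weights give the lower bound. The upper bound follows from Lemma 2, or from Theorem 3 together with Lemmas 7 and 8. □

A complementary log-log dataset uses both losses of that model. Subsets of a shattered set are shattered, so its VC dimension is at most the sum of the two bounds.

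### 5.2 Consequences for Sampling

For a range space of VC dimension $\Delta$, a sample of size $O((\Delta+\log(1/\delta))/\epsilon^2)$ estimates the probabilities of all ranges to within $\epsilon$, with probability $1-\delta$ [Li et al., 2001]. Theorem 4 therefore has the following consequence.

**Corollary 1.** *Let $g$ be as in Theorem 4, and let $(z,w)$ have any distribution on $\mathbb R^d\times\mathbb R_{>0}$. With probability $1-\delta$, an independent sample of size $O((d+\log(1/\delta))/\epsilon^2)$ estimates the distribution function of $w\,g(z^T\beta)$ uniformly to within $\epsilon$, for all $\beta$ at once.*

We return to coresets. Let $f(\beta)=\sum_{i=1}^nw_i\,g(z_i^T\beta)$, let $\sigma_i\ge\sup_\beta w_ig(z_i^T\beta)/f(\beta)$, and put $S=\sum_i\sigma_i$. *Sensitivity sampling* draws $k$ indices independently with probabilities $\sigma_i/S$ and gives each draw of $i$ the weight $Sw_i/(k\sigma_i)$.

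Let $\Delta$ be the VC dimension of the reweighted losses. For $\epsilon,\delta\in(0,\frac12)$, a sample size of $O(S\epsilon^{-2}(\Delta\log(2S)+\log(1/\delta)))$ preserves $f$ everywhere within a factor $1\pm\epsilon$, with probability $1-\delta$ [Feldman et al., 2020]. We can now insert $\Delta=O(d)$.

**Corollary 2.** *Let $g$ be as in Theorem 4. For arbitrary positive weights and arbitrary upper bounds $\sigma_i$, sensitivity sampling achieves this guarantee with*

$$k=O\left(\frac S{\epsilon^2}\Big(d\log(2S)+\log\frac1\delta\Big)\right).$$

For example, a probit dataset is called $\mu$-complex if, for all $\beta\neq0$, the sum of $w_i(z_i^T\beta)^2$ over the positive predictors $z_i^T\beta$ is at most $\mu$ times the sum over the negative ones. Leverage scores then give $S\le192\mu d$ [Peters, 2021, Lemma 6]. For constant $\delta$, we obtain coresets of size $O(\mu d^2\log(2\mu d)/\epsilon^2)$, independently of $n$ and of the spread of the weights. This removes the factor $\log(\mu/\epsilon)$ from the bound of [Munteanu et al., 2022], and it requires neither rounding nor a surrogate loss.

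## 6 Concluding Remarks

For the standard binary regression models, arbitrary weights increase the VC dimension by only a constant factor. The proof uses no differential equation for the loss, so Theorem 3 is not restricted to the Pfaffian setting.

The result has three limits. We have not computed $C_g$, and our bound is not uniform in $p$. The gain in coreset size is logarithmic, and for $\mu$ much smaller than $d$ the Lewis weight method of [Woodruff and Yasuda, 2023] gives smaller probit coresets. Finally, we do not know whether every Pfaffian loss has linear weighted VC dimension. By Lemma 1, a singly exponential zero bound on a bounded number of intervals would suffice.

## References

[Feldman and Langberg, 2011] Feldman, D. and Langberg, M. (2011). A unified framework for approximating and clustering data. In *STOC*, pages 569–578.

[Feldman et al., 2020] Feldman, D., Schmidt, M., and Sohler, C. (2020). Turning big data into tiny data: Constant-size coresets for k-means, PCA, and projective clustering. *SIAM Journal on Computing*, 49(3):601–657.

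[Goldberg and Jerrum, 1995] Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148.

[Huggins et al., 2016] Huggins, J. H., Campbell, T., and Broderick, T. (2016). Coresets for scalable Bayesian logistic regression. In *NIPS*. arXiv:1605.06423.

[Ilyashenko and Yakovenko, 1996] Ilyashenko, Y. and Yakovenko, S. (1996). Counting real zeros of analytic functions satisfying linear ordinary differential equations. *Journal of Differential Equations*, 126(1):87–105.

[Karlin, 1968] Karlin, S. (1968). *Total Positivity*, volume I. Stanford University Press.

[Karpinski and Macintyre, 1997] Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences*, 54(1):169–176.

[Khovanskii, 1991] Khovanskii, A. G. (1991). *Fewnomials*. American Mathematical Society.

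[Li et al., 2001] Li, Y., Long, P. M., and Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62(3):516–527.

[Munteanu et al., 2018] Munteanu, A., Schwiegelshohn, C., Sohler, C., and Woodruff, D. P. (2018). On coresets for logistic regression. In *NeurIPS*, pages 6562–6571.

[Munteanu et al., 2022] Munteanu, A., Omlor, S., and Peters, C. (2022). p-Generalized probit regression and scalable maximum likelihood estimation via sketching and coresets. In *AISTATS*. arXiv:2203.13568.

[Peters, 2021] Peters, C. (2021). Data reduction for efficient probit regression. Manuscript of September 16, 2021.

[Pólya, 1922] Pólya, G. (1922). On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Transactions of the American Mathematical Society*, 24:312–324.

[Rockafellar, 1969] Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, pages 104–127. University of North Carolina Press.

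[Sontag, 1992] Sontag, E. D. (1992). Feedforward nets for interpolation and classification. *Journal of Computer and System Sciences*, 45(1):20–48.

[Turán, 1984] Turán, P. (1984). *On a New Method of Analysis and Its Applications*. Wiley.

[Wenocur and Dudley, 1981] Wenocur, R. S. and Dudley, R. M. (1981). Some special Vapnik-Chervonenkis classes. *Discrete Mathematics*, 33:313–318.

[Woodruff and Yasuda, 2023] Woodruff, D. P. and Yasuda, T. (2023). Online Lewis weight sampling. In *SODA*. arXiv:2207.08268.
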